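\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\bf On Graph Selection Consistency of Bayesian Neighborhood Selection: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin, Wang, Yang and Zhao proposed to estimate a Gaussian graphical model by node-wise regressions with Gaussian spike-and-slab priors, and gave conditions under which the posterior concentrates on the true graph. In this paper, we give a short, self-contained proof of their result under the same conditions. One Gaussian integral bounds a fractional moment of the posterior odds of a wrong neighborhood. For all but very large neighborhoods, the bound decays geometrically in the number of wrongly classified nodes and is summed by the binomial theorem. No approximation of ridge residuals by least squares residuals is needed, and no tail bound has to hold uniformly over models. The proof gives an explicit rate for the expected posterior error, which also completes the passage from one node to the whole graph.
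\end{abstract}

\noindent{\it Keywords:} Bayesian Variable Selection; Fractional Moment; Gaussian Graphical Model; Selection Consistency; Spike-and-Slab Prior.

\section{Introduction}

Gaussian graphical models (GGMs) are widely used to describe networks of genes. Two variables are joined by an edge when they are dependent given all the others, so the graph can be recovered by selecting the predictors in one regression per node \citep{mb}. Motivated by gene expression in the developing brain, \citet{lin} carried out these regressions with the normal mixture prior of \citet{gm}. Their main theoretical result is that the posterior probability of each true neighborhood, and that of the true graph, tends to one. The purpose of this paper is to prove that result more simply. Throughout, we refer to the 2015 version of their paper.

The closest earlier work is that of \citet{nh}, who proved selection consistency for one regression whose true model has fixed size. \citet{lin} quoted three lemmas from that paper and followed its plan. In this plan, the ridge-type residuals in the marginal likelihood are compared in two stages with least squares residuals, the wrong models are divided into four classes, and a separate event of high probability is constructed for each class. Other approaches have been developed under different assumptions. \citet{mmw} bounded expected posterior odds when the likelihood is raised to a power below one; their analysis does not extend to the ordinary posterior. \citet{rossell} bounded the expected posterior probability of each wrong model by integrating tail bounds for its Bayes factor, for point-mass spikes and a cap on the model size. \citet{js} treated general spikes and slabs by constructing tests, with a prior restricted to full-rank models and a lower bound on the coefficients that grows with their number. Quasi-Bayesian neighborhood selection was also studied by \citet{atchade} and \citet{ab}.

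In this paper, we leave the marginal likelihood in its exact form and integrate a power $h<1$ of the posterior odds against the law of the data. The result (Lemma~\ref{lem:moment}) applies to over-fitted and under-fitted models alike, and it replaces both the residual comparisons and the uniform tail bounds. Several ideas are borrowed. Working with the expected posterior error follows \citet{mmw} and \citet{rossell}. The use of $\min(1,x)\le x^h$ for likelihood ratios goes back to \citet{chernoff}, and square roots play this role in \citet{walker}. Measuring the signal per omitted variable appears in \citet{spz}. For very large models, we follow \citet{nh} in weighing a determinant against the total noise.

The argument also settles two points in the original deduction of graph consistency from node-wise consistency. First, that deduction adds up the exceptional sampling probabilities over the nodes, but the posterior errors $r_n$ must be added as well, and $r_n\to0$ is not enough for this. Second, the signal condition (E') for the graph lacks the neighborhood size that appears in the node-wise condition (E), so it does not imply (E) when the degrees are unbounded. We prove the graph theorem under (E') as it stands.

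Section 2 describes the model, Section 3 states the theorems, and Section 4 concludes. Complete proofs follow in the Supplementary Materials.

\section{Statistical Model and Methods}

The rows of the $n\times p$ matrix $\X=(\X_1,\dots,\X_p)$ are independent $\mathcal N(0,\Sigma)$ vectors, and $\Theta=\Sigma^{-1}$. Write $\X_A$ for the columns indexed by $A$, and put $\Gamma_i=\{1,\dots,p\}\setminus\{i\}$. Then
\[
\X_i\mid \X_{\Gamma_i}\sim\mathcal N(\X_{\Gamma_i}\bm\beta^i,\sigma_i^2I),
\qquad \beta^i_j=-\Theta_{ij}/\Theta_{ii},\qquad \sigma_i^2=1/\Theta_{ii}.
\]
The support $t^i$ of $\bm\beta^i$ is the neighborhood of node $i$ in the true graph $\mathcal G$. A model is a subset $k\subseteq\Gamma_i$, and $P_k$ is the orthogonal projection onto the span of $\X_k$.

Under the prior, each $j\in\Gamma_i$ enters the model $\bm\gamma^i$ independently with probability $q$. Given $\bm\gamma^i$, the coefficients are independent centered normals, with variance $\tau_1^2$ inside $\bm\gamma^i$ and $\tau_0^2$ outside. This defines $P(\bm\gamma^i=k\mid\X,\sigma_i^2)$, with no restriction on $|k|$. As in the proofs of \citet{lin}, the posterior of $\bm\gamma=(\bm\gamma^1,\dots,\bm\gamma^p)$ given $\X$ and $\bm\sigma^2=(\sigma_1^2,\dots,\sigma_p^2)$ has these node-wise marginals. Their sampler can also tie the two indicators of an edge together; that variant is analyzed neither there nor here.

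\section{Theoretical Properties}

The quantities $p,q,\tau_0,\tau_1$ and $\Sigma$ may depend on $n$. We write $a\prec b$ for $a=o(b)$, $a\preceq b$ for $a=O(b)$, and $a\sim b$ when $a/b$ has a finite positive limit. A standing assumption is the sparse Riesz condition \citep{zh} with rank $p^*\ge1$ and constants $0<c_1<c_2$:
\begin{equation}\label{src}
c_1n\|u\|^2\le\|\X_Au\|^2\le c_2n\|u\|^2\qquad\text{for all } |A|\le p^*,\ u\in\mathbb R^{A}.
\end{equation}
Requiring this only for $|A|=p^*$ is equivalent, since $u$ can be padded with zeros. With $k$ ranging over subsets of $\Gamma_i$ and $\min\emptyset=\infty$, define
\[
m=(p-1)\wedge\frac{n}{(2+v)\log(p-1)},\qquad
\lambda_{m,i}=\min_{1\le|k|\le m}\lambda_{\min}(\X_k'\X_k/n),
\]
\[
\Delta_i=\min_{|k|\le K|t^i|,\ k\not\supseteq t^i}\|(I-P_k)\X_{\Gamma_i}\bm\beta^i\|^2,
\qquad \ell=\log(n\vee p^{2+2\delta_1}).
\]
The conditions of \citet{lin} are as follows, with $\theta,\alpha,\delta_1,\delta_2,K,C,v,\kappa$ fixed.
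\begin{enumerate}
\item[(A)] $p\to\infty$ and $p\preceq n^\theta$, where $\theta>0$.
\item[(B)] $q=p^{\alpha-1}$, where $0\le\alpha<1\wedge(1/\theta)$.
\item[(C)] $n\tau_0^2\prec1$ and $n\tau_1^2\sim e^\ell$, where $\delta_1>1+\alpha$.
\item[(D)] $|t^i|\prec n/\log p$ and $\|\bm\beta^i\|^2\prec\tau_1^2\log p$.
\item[(E)] $\Delta_i/\sigma_i^2>C|t^i|\ell$, where $C$ is large, $1+\alpha<\delta_2<\delta_1$ and $K>1+8/(\delta_2-1-\alpha)$.
\item[(F)] $p^*\ge(K+1)|t^i|$.
\item[(G)] $\lambda_{\max}(\X'\X/n)\prec(n\tau_0^2)^{-1}\wedge n\tau_1^2$ and
\[
\lambda_{m,i}\succeq\frac{n\vee p^{2+2\delta_2}}{n\tau_1^2}\vee p^{-\kappa},
\qquad\text{where } 0<v<\delta_2,\quad 0<\kappa<2(K-1).
\]
\end{enumerate}
Since $\X$ is random, (\ref{src}), (E) and (G) describe an event. We fix the constants and null sequences implicit in these design conditions, and let $\Omega_i$ be the event that they hold at sample size $n$. Expectation over the data is denoted by $\E$, and $\eta=2/(K+1)$.

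\begin{theorem}\label{thm:node}
Under (A)--(G), with $C\ge8(K+3)$,
\begin{equation}\label{node}
\E\big[\mathbf 1_{\Omega_i}P(\bm\gamma^i\ne t^i\mid\X,\sigma_i^2)\big]\le p^{-1-\eta+o(1)}.
\end{equation}
In particular, for $s=1+\eta/2$, $r_n=p^{-\eta/3}$ and some $c>0$, the inequality
\[
P(\bm\gamma^i=t^i\mid\X,\sigma_i^2)>1-r_n
\]
holds on $\Omega_i$ outside an event of probability at most $cp^{-s}$. If $\sigma_i^2$ is bounded away from $0$ and $\infty$, both statements also hold conditionally on $\X_{\Gamma_i}$, with $\Omega_i$ omitted, whenever $\X_{\Gamma_i}$ itself meets the design conditions.
\end{theorem}

The last sentence covers the fixed-design setting in which the original proof is written. For the whole graph, the conditions are these.
\begin{enumerate}
\item[(D')] Condition (D) holds uniformly in $i$.
\item[(E')] $\min_i\Delta_i/\sigma_i^2>C\ell$, where $C$ is large and $\delta_2,K$ are as in (E).
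\item[(F')] Condition (F) holds for every $i$.
\item[(G')] Condition (G) holds uniformly in $i$.
\end{enumerate}
Let $\Omega$ be the event that (\ref{src}), (E') and (G') hold.

\begin{theorem}\label{thm:graph}
Under (A)--(C) and (D')--(G'), with $C\ge8(K+3)c_2/c_1$,
\[
\E\big[\mathbf 1_{\Omega}P(\bm\gamma\ne\mathcal G\mid\X,\bm\sigma^2)\big]\le p^{-\eta+o(1)}.
\]
Hence $P(\bm\gamma=\mathcal G\mid\X,\bm\sigma^2)\to1$ in probability when the design conditions hold with probability tending to one.
\end{theorem}

The supplement of \citet{lin} computes with the prior variances $\sigma_i^2\tau_0^2$ and $\sigma_i^2\tau_1^2$. Both theorems hold for this scaling too, because our proof confines $\sigma_i^2$ to a compact subinterval of $(0,\infty)$ and uses only the orders of magnitude of the prior variances.

\section{Conclusion}

We have derived the consistency theorems of \citet{lin} from the variational formula for ridge regression, the rank-one update of a determinant, and a Gaussian integral. The conditions are unchanged, while the constant $C$ and the rates are now explicit. Because the node-wise error is bounded in expectation, it can be added over the nodes. Like the original theorems, ours concern a single graph and condition on the residual variances.

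\section*{Supplementary Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section{Proofs}

We fix a node and omit its index. Put $Y=\X_i/\sigma$, $Z=\X_{\Gamma_i}/\sigma$ and $\mu=Z\bm\beta$, so that $\epsilon=Y-\mu$ is $\mathcal N(0,I)$ and independent of $Z$. Let $\E_Z$ denote expectation given $Z$, and let $B=\|\bm\beta\|^2/\tau_1^2$.

Let $V_k$ be the diagonal matrix with entries $\tau_1^2$ on $k$ and $\tau_0^2$ off $k$. Under model $k$, the marginal law of $Y$ is $\mathcal N(0,S_k)$ with $S_k=I+ZV_kZ'$. Define
\begin{equation}\label{ridge}
Q_k(y)=y'S_k^{-1}y=\min_u\big\{\|y-Zu\|^2+u'V_k^{-1}u\big\};
\end{equation}
the minimum is attained at $u=V_kZ'S_k^{-1}y$. With $\omega=q/(1-q)$, the posterior odds of $k$ against $t$ are
\[
R_k=\frac{w_k}{w_t}\exp\Big\{\frac{Q_t(Y)-Q_k(Y)}2\Big\},
\qquad w_k=\omega^{|k|}(\det S_k)^{-1/2}.
\]

\begin{lemma}\label{lem:ridge}
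For all $k$ and $y$, we have $Q_k(y)\le\|y\|^2$ and $Q_t(y)\le\|y-\mu\|^2+B$. If $\tau_0^2\lambda_{\max}(Z'Z)\le1$, then also $Q_k(y)\ge\|(I-P_k)y\|^2/2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
For the upper bounds, take $u=0$ and $u=\bm\beta$ in (\ref{ridge}). For the lower bound, every $u$ satisfies
\[
\|(I-P_k)y\|^2\le\|y-Z_ku_k\|^2\le2\|y-Zu\|^2+2\|Z_{k^c}u_{k^c}\|^2,
\]
and $\|Z_{k^c}u_{k^c}\|^2\le\|u_{k^c}\|^2/\tau_0^2\le u'V_k^{-1}u$.
\end{proof}

\begin{lemma}\label{lem:moment}
Let $0<h<1$ and $d=|k\setminus t|+|t\setminus k|$. Then
\[
\E_ZR_k^h\le e^{B/2}(1-h)^{-d/2}\Big[\frac{w_k}{w_t}\,e^{-(1-h)Q_k(\mu)/2}\Big]^h.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Let $F(y)=\|y-\mu\|^2-hQ_t(y)+hQ_k(y)$. Its quadratic part has the matrix $J=I-hS_t^{-1}+hS_k^{-1}$, whose eigenvalues are at least $1-h$. Therefore
\[
(w_t/w_k)^h\,\E_ZR_k^h=(2\pi)^{-n/2}\int e^{-F(y)/2}\,dy=(\det J)^{-1/2}e^{-\min F/2}.
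\]
The matrix $J-I=hS_k^{-1}Z(V_t-V_k)Z'S_t^{-1}$ has rank at most $d$, so $\det J\ge(1-h)^d$. By the two upper bounds in Lemma~\ref{lem:ridge},
\[
F(y)+hB\ge(1-h)Q_k(y-\mu)+hQ_k(y)=Q_k\big(y-(1-h)\mu\big)+h(1-h)Q_k(\mu).
\]
Thus $\min F\ge h(1-h)Q_k(\mu)-B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:node}]
Suppose first that $\sigma^2$ lies in a fixed compact subinterval of $(0,\infty)$, and fix $\X_{\Gamma_i}$ meeting the design conditions. We take $n$ large; all thresholds and error terms are uniform in $k$ and $Z$. By (G), all of Lemma~\ref{lem:ridge} applies, and by (D), $e^B=p^{o(1)}$. The bound on $\Delta$ in (E) will be used only through its immediate consequence
\begin{equation}\label{signal}
\|(I-P_k)\mu\|^2\ge8(K+3)\,|t\setminus k|\,\ell\qquad\text{for all } |k|\le K|t|.
\end{equation}

Adding a variable $j$ to a model $k$ adds $(\tau_1^2-\tau_0^2)Z_jZ_j'$ to $S_k$, and so multiplies $\det S_k$ by
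\[
1+(\tau_1^2-\tau_0^2)Q_k(Z_j).
\]
By (C), $\tau_0^2\le\tau_1^2/2$. By Lemma~\ref{lem:ridge} and (\ref{src}), the factor lies between $1$ and $H^2=1+c_2n\tau_1^2/\sigma^2$. If $|k|+1\le m$, it is at least $L^2=n\tau_1^2\lambda_m/(4\sigma^2)$, because $(I-P_k)Z_j=Z_{k\cup\{j\}}u$ for some $u$ with $u_j=1$.

Conditions (B), (C) and (G) give $q\le\omega\le2q$, $H\preceq e^{\ell/2}$, $L\succeq p^{1+\delta_2}$ and $H/L\preceq p^{\kappa/2}$. Also, $p^4\le e^\ell$, $\kappa/2<K-1$ and $\delta_2-1-\alpha>8/(K-1)$. Hence
\begin{equation}\label{scales}
H/\omega\le e^\ell,\qquad H/L\le p^{K-1},\qquad \omega/L\le p^{-3-8/(K-1)}.
\end{equation}

\medskip\noindent{\bf Models of size at most $m$.}
Let $a=|k\setminus t|$ and $b=|t\setminus k|$. Building both $k$ and $t$ from $k\cap t$, one variable at a time, gives
\[
w_k/w_t\le(\omega/L)^a(H/\omega)^b.
\]
Set $h=(K+2)/(K+3)$ and $\rho=2(K+3)/(K+1)$. Then $h\rho=2+\eta$, and both $\omega/L$ and $e^{-\ell}$ are at most $p^{-\rho}$. We claim that
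\begin{equation}\label{geometric}
\frac{w_k}{w_t}\,e^{-(1-h)Q_k(\mu)/2}\le p^{-\rho(a+b)}.
\end{equation}
If $|k|\le K|t|$, then $(1-h)Q_k(\mu)/2\ge2b\ell$ by Lemma~\ref{lem:ridge} and (\ref{signal}). By (\ref{scales}), the left side is then at most $(\omega/L)^ae^{-b\ell}\le p^{-\rho(a+b)}$. If $|k|>K|t|$, then $a-b=|k|-|t|>(K-1)b$, which is equivalent to $(a-b)/(K-1)>(a+b)/(K+1)$. In this case (\ref{scales}) gives
\[
\frac{w_k}{w_t}\le\Big(\frac\omega L\Big)^{a-b}p^{(K-1)b}
\le\Big(\frac{p\omega}L\Big)^{a-b}
\le p^{-2(K+3)(a-b)/(K-1)}\le p^{-\rho(a+b)}.
\]
This proves (\ref{geometric}). Lemma~\ref{lem:moment} now yields $\E_ZR_k^h\le e^{B/2}(\sqrt{K+3}\,p^{-2-\eta})^{a+b}$. At most $\binom pd$ models have $a+b=d$, so
\begin{equation}\label{small}
\sum_{k\ne t,\ |k|\le m}\E_ZR_k^h
\le e^{B/2}\Big\{\big(1+\sqrt{K+3}\,p^{-2-\eta}\big)^p-1\Big\}=p^{-1-\eta+o(1)}.
\end{equation}

\medskip\noindent{\bf Models of size greater than $m$.}
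Such models exist only if $m=n/\{(2+v)\log(p-1)\}$. Let $M=\lfloor m\rfloor$. Building $k$ and $t$ from the empty model, and using (\ref{scales}) and $1/\omega\le p$, we get
\[
\sum_{|k|>m}\frac{w_k}{w_t}\le L^{-M}(H/\omega)^{|t|}\sum_k\omega^{|k|}
\le L^{-(M-|t|)}\,p^{K|t|}\,e^{p\omega}.
\]
By (A), (B) and (D), the last two factors are $e^{o(n)}$, and $(M-|t|)\log p=n/(2+v)+o(n)$. Since $L\succeq p^{1+\delta_2}$ and $(1+\delta_2)/(2+v)>(1+\delta_2)/(2+\delta_2)>2/3$, the sum is at most $e^{-2n/3}$.

Let $T=\sum_{|k|>m}R_k$. By Lemma~\ref{lem:ridge}, $Q_t(Y)-Q_k(Y)\le\|\epsilon\|^2+B$. As $\E e^{\|\epsilon\|^2/6}=(3/2)^{n/2}$,
\begin{equation}\label{large}
\E_ZT^{1/3}\le e^{B/6-2n/9}(3/2)^{n/2}\le e^{B/6-n/60}.
\end{equation}
By (A), this decays faster than any power of $p$.

\medskip\noindent{\bf Combining the bounds.}
The function $\min(1,x)$ is subadditive on $[0,\infty)$, and it is bounded by both $x^h$ and $x^{1/3}$. Therefore
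\[
P(\bm\gamma\ne t\mid\X,\sigma^2)\le\min\Big(1,\sum_{k\ne t}R_k\Big)
\le\sum_{k\ne t,\ |k|\le m}R_k^h+T^{1/3}.
\]
By (\ref{small}) and (\ref{large}), the expectation given $Z$ is at most $p^{-1-\eta+o(1)}$. This is the conditional form of (\ref{node}). On $\Omega_i$ the matrix $\X_{\Gamma_i}$ meets the design conditions, so integrating over $Z$ gives (\ref{node}) for $\sigma^2\in[c_1/2,2c_2]$.

For other values of $\sigma^2$, the event $\Omega_i$ is itself negligible. Indeed, $|t|+1\le p^*$ by (F) and $p^*\ge1$, so (\ref{src}) implies $\sigma^2\|\epsilon\|^2=\|\X_i-\X_t\bm\beta_t\|^2\ge c_1n$ and $\|\X_i\|^2\le c_2n$. Both $\|\epsilon\|^2$ and $\|\X_i\|^2/\Sigma_{ii}$ are $\chi^2_n$, and $\Sigma_{ii}\ge\sigma^2$. Thus $\Omega_i$ forces the first above $2n$ if $\sigma^2<c_1/2$, and the second below $n/2$ if $\sigma^2>2c_2$. The Chernoff bound $(xe^{1-x})^{n/2}$, with $x=2$ or $x=1/2$, shows that each event has probability at most $e^{-n/11}$. Hence (\ref{node}) holds in all cases.

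Finally, by Markov's inequality, the probability that $\Omega_i$ occurs and the posterior error is at least $r_n=p^{-\eta/3}$ is at most $p^{-1-2\eta/3+o(1)}\le cp^{-s}$. The conditional statement follows in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
We first check that (\ref{signal}) holds on $\Omega$ at every node. For $j\in t$, the model $t\setminus\{j\}$ is allowed in the definition of $\Delta$, so
\[
\Delta\le\|\X_j\beta_j\|^2\le c_2n\beta_j^2.
\]
Let $|k|\le K|t|$. Then $|k\cup t|\le p^*$ by (F'), and $(I-P_k)\mu=Z_{k\cup t}u$ for some $u$ that agrees with $\bm\beta$ on $t\setminus k$. By (\ref{src}) and (E'),
\[
\|(I-P_k)\mu\|^2\ge\frac{c_1n}{\sigma^2}\sum_{j\in t\setminus k}\beta_j^2
\ge\frac{c_1}{c_2}\,C\,|t\setminus k|\,\ell,
\]
which gives (\ref{signal}). The other conditions hold uniformly in $i$. The proof of Theorem~\ref{thm:node} therefore gives (\ref{node}) with $\Omega$ in place of $\Omega_i$, and with the same $o(1)$ at all nodes. Consequently,
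\[
\E\big[\mathbf 1_\Omega P(\bm\gamma\ne\mathcal G\mid\X,\bm\sigma^2)\big]
\le\sum_{i=1}^p\E\big[\mathbf 1_\Omega P(\bm\gamma^i\ne t^i\mid\X,\sigma_i^2)\big]
\le p^{-\eta+o(1)}.
\]
Convergence in probability follows from Markov's inequality.
\end{proof}

\end{document}
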